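# The Price of Adapting to Unknown Information Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential experiment often receives outside data while it runs, on a schedule that is not announced. Gur and Momeni (2019) showed that, for independent arms, standard bandit policies attain the regret rates available with advance knowledge of the schedule. We determine what this knowledge is worth when actions and data sources may be related in any way. In every stochastic bandit problem, a single policy comes within a factor $\lceil\log_2(T+1)\rceil$ of the minimax regret attainable with advance knowledge, for all schedules and all horizons $T$. No factor below $\log_2(T+1)$ is valid for all problems. For a fixed compact exponential-family problem with $K$ actions and a long horizon, the worst-case factor is $(1+o(1))\log K$. It is attained by a simple multiplicative policy, whose guarantee allows unknown mappings from data to rewards and arrivals that react to past decisions. When the mappings are known, we identify the minimax regret of every schedule up to $o(\log T)$, and show that the price of adaptation of each problem is the value of a deterministic online covering game.

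## 1 Introduction

### 1.1 Background and Motivation

In a multi-armed bandit problem, information is bought by selecting actions that may be suboptimal. Gur and Momeni (2019) added a second supply of information: auxiliary observations that arrive between decisions at arbitrary times. They asked how the arrival process affects achievable regret, and how closely a policy that does not know the process can approach one that does. For independent arms and known mappings from auxiliary data to rewards, they found that UCB1 and Thompson sampling are rate optimal without this knowledge.

Independence matters here. When evidence about an independent arm falls short, the only remedy is to select that arm, so knowing the future changes nothing. Consider instead a retailer that tests page designs with shared components, while search traffic supplies data on the components. When traffic on one component lags, many different experiments can make up the shortfall. A planner who knows which components will lag later can choose one experiment that serves them all. A planner who does not may have to pay repeatedly.

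We determine how large this loss can be, and which policies keep it as small as possible.

### 1.2 Main Contributions

*(1) Modeling.* We allow any known joint constraint on the distributions of rewards and auxiliary data. This covers structured rewards and general classes of unknown mappings. Our instance-dependent bounds also allow endogenous arrivals. Gur and Momeni propose both general mappings and endogenous arrivals as open directions.

*(2) Analysis of achievable performance.* The *price of adaptation* is the factor by which regret must grow when the arrival process is unknown. We find its worst-case value in two regimes, with sharp leading constants.

| Regime | Lower bound | Upper bound |
|---|---|---|
| Horizon $T$, any problem | $\log_2(T+1)$ (Theorem 2) | $\lceil\log_2(T+1)\rceil$ (Theorem 1) |
| Long horizons, regular problem with $K$ actions | $\sum_{i<K}1/i$ (Theorem 6) | $\log K+2\log\log K+O(1)$ (Theorem 4) |

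We also give a lower bound for every arrival process (Theorem 3). For known mappings it is tight up to $o(\log T)$, and it leads to an exact description of the price of each individual problem (Theorem 5).

*(3) Policy design.* At finite horizons, the optimal factor is attained by restarting a policy designed for offline data. For long horizons we introduce *proportional exploration*. It explores each action in proportion to how much it has already been explored, times its information per unit of regret. It never solves the allocation program that defines the lower bound.

### 1.3 Related Work

**Auxiliary and Offline Data.** The closest work is Gur and Momeni (2019). Degenne et al. (2018) study independent arms with free observations that arrive at a constant rate. Both papers use the fact that information constraints must hold at intermediate times, as we do. Data supplied before the first decision are studied by Shivaswamy and Joachims (2012), by Cheung and Lyu (2024) under bounded bias, and by Chandak et al. (2026) for linear rewards.

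Prevost et al. (2026) allow adaptively collected offline data on independent arms. Their lower bound depends on expected sample sizes, and they ask for one that accounts for their randomness. Theorem 3 gives such a bound for exponential families. Their model is nonparametric.

**Structured Bandits.** Without auxiliary data, our lower bound reduces to that of Graves and Lai (1997). Policies attaining it appear in Combes et al. (2017), Lattimore and Szepesvári (2017), and Degenne et al. (2020). We borrow their use of a statistical test to separate exploration from exploitation. From the last paper we also take the idea of updating an allocation against a currently confusing instance.

**Online Algorithms.** Theorem 1 is a form of the doubling trick (Auer et al. 1995). The multiplicative update in Theorem 4 and the nested sets in Theorem 6 come from online covering (Alon et al. 2009; Buchbinder and Naor 2009). The tournament in Theorem 2 follows the load-balancing lower bound of Azar et al. (1995). Our contribution is to show that these mechanisms govern the value of knowing an information arrival process.

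## 2 Problem Formulation

Let $\mathcal K$ be a set of $K\ge2$ actions and $\mathcal J$ a finite set of data sources. Actions and sources are both called *channels*. An instance $\theta$, from a known class $\Theta$, assigns a distribution to each channel. Each channel carries an i.i.d. sequence with that distribution. The sequences are independent and are read in order.

Selecting action $k$ reveals its next observation, which includes a reward with mean $\mu_k(\theta)$. The gaps $\Delta_k(\theta)=\max_i\mu_i(\theta)-\mu_k(\theta)$ are bounded by a constant $\bar\Delta$. We write $n_{k,t}$ for the number of pulls of $k$ before round $t$.

**Information Arrival Process.** Just before round $t$, source $j$ delivers $h_{j,t}$ observations. Let $H=(h_{j,t})$, $N_{j,t}=\sum_{s\le t}h_{j,s}$, and $N_t=(N_{j,t})_j$. Unless stated otherwise, $H$ is an arbitrary fixed matrix.

Under an *endogenous* process, observations are released one at a time, finitely many per round. The release rule may be randomized and may depend on all past actions and observations, but not directly on $\theta$.

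**Example 1 (Unknown mappings).** Suppose source $k$ has mean $y_k$, and $\mu_k=\phi_k(y_k)$ for an unknown $(\phi_k)$ in a known family. Then $\Theta$ consists of the pairs $(\mu,y)$ consistent with some member of the family. The linear mappings of Gur and Momeni give the constraints $0\le\mu_k\le\bar\alpha y_k$.

**Policies and Performance.** A *non-anticipating* policy uses only the arrivals and observations seen so far, and may randomize. An *informed* policy also knows $H$ and $T$. Define

$$
\mathcal R^\pi_\theta(H,T)=\mathbb E^\pi_\theta\sum_{t=1}^T\Delta_{\pi_t}(\theta),\qquad
\mathcal R^\pi_\Theta=\sup_{\theta\in\Theta}\mathcal R^\pi_\theta,\qquad
\mathcal R^*=\inf_{\pi\text{ informed}}\mathcal R^\pi_\Theta .
$$

Let $\mathcal R^{\rm off}(N,T)$ be the minimax regret over $T$ rounds when each source $j$ delivers $N_j$ observations before round 1 and none afterwards.

### 2.1 Regular Classes

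Section 3 needs no further assumptions. Sections 4 and 5 concern *regular* classes, defined by three conditions.

1. Channel $c$ emits a vector $X\in\mathbb R^{p_c}$ from a minimal exponential family with density $\exp(\langle\theta_c,X\rangle-\psi_c(\theta_c))$. The reward of an action is the first coordinate of its observation.
2. The parameter $\theta=(\theta_c)_c$ ranges over a compact subset $\Theta$ of the interior of the natural parameter space.
3. Each $\theta\in\Theta$ has a unique best action $a(\theta)$.

Gaussian, Bernoulli, Poisson, and categorical feedback are included, and the shape of $\Theta$ is unrestricted. The best action is locally constant, so by compactness all positive gaps are at least some $\Delta>0$. We say that *the mappings are known* if $(\theta_k)_{k\in\mathcal K}$ determines $\theta$ within $\Theta$.

**Definition 1 (Long-run price of adaptation).** The price $\mathsf P(\Theta)$ is the infimum of all $\rho\ge1$ with the following property. For every $\varepsilon>0$, some non-anticipating policy $\pi$ and constant $C$ satisfy

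$$
\mathcal R^\pi_\Theta(H,T)\le\rho\,\mathcal R^*(H,T)+\varepsilon\log T+C\qquad\text{for all }H,T. \tag{1}
$$

## 3 The Price of Adaptation at a Finite Horizon

Our first result reduces arbitrary arrivals to offline data.

> **Restart policy.** Input: $\delta>0$. For $i=0,1,\dots$:
>
> 1. At round $2^i$, collect all auxiliary observations received so far.
> 2. For the next $2^i$ rounds, run on these data a fresh policy with worst-case regret at most $\mathcal R^{\rm off}(N_{2^i},2^i)+\delta2^{-i-1}$.

**Theorem 1 (Universal adaptation).** *For every class $\Theta$ and all $H$ and $T$, the restart policy satisfies*

$$
\max_{t\le T}\mathcal R^{\rm off}(N_t,t)\le\mathcal R^*(H,T)\le\mathcal R^\pi_\Theta(H,T)\le\delta+\sum_{i:\,2^i\le T}\mathcal R^{\rm off}(N_{2^i},2^i).
$$

*In particular, $\mathcal R^\pi_\Theta(H,T)\le\lceil\log_2(T+1)\rceil\,\mathcal R^*(H,T)+\delta$.*

Any characterization of minimax regret with offline data therefore extends to all arrival processes, with a logarithmic loss. The loss is constant when the terms of the sum grow geometrically.

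The restart policy discards past rewards, and its doubling schedule looks arbitrary. Nevertheless, its factor cannot be improved by as much as 1.

**Theorem 2 (Lower bound at a finite horizon).**

1. *For every $T$ and $\delta>0$ there are a finite class with Bernoulli rewards, a number $r>0$, and a family of matrices on which $\mathcal R^*(H,T)\le r$, such that every non-anticipating policy has $\mathcal R^\pi_\Theta(H,T)\ge(\log_2(T+1)-\delta)\,r$ on some matrix in the family.*
2. *For infinitely many $T$, the same holds with two actions, with $r$ of order $T^{1/4}$, and with factor $(\log_2T)/80$.*

*Both statements hold even if the policy knows $T$.*

For $T=2^L-1$, the worst-case price is thus exactly $L$. Part 2 shows that the logarithm persists with two actions and polynomially large regret.

**Key Ideas in the Proof.** The arrival matrix spells out the name of a product, one letter per round. A product adopted at time $s$ loses $(1-\alpha)/s$ per round, and each adoption costs $\alpha$ in experimentation. An informed policy adopts once. A non-anticipating policy that adopts at times $s$ and $xs$ pays $\alpha+(1-\alpha)(x-1)$ in between. We choose $\alpha$ to make this line tangent to $\log_2x$ at $x=2$.

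## 4 Impact of the Arrival Process on Long-Run Performance

The classes in Theorem 2 depend on $T$. We now fix a regular class. Let $\mathrm{KL}_c(\theta,\lambda)$ be the Kullback–Leibler divergence on channel $c$, and let

$$
\Lambda(\theta)=\{\lambda\in\Theta:\ a(\lambda)\ne a(\theta),\ \lambda_{a(\theta)}=\theta_{a(\theta)}\}
$$

be the alternatives that exploitation cannot rule out. For an allocation $n\in\mathbb R_+^K$, put

$$
I_t(n;\theta,\lambda)=\sum_{k\in\mathcal K}n_k\mathrm{KL}_k(\theta,\lambda)+\sum_{j\in\mathcal J}N_{j,t}\mathrm{KL}_j(\theta,\lambda).
$$

Call $n$ *$\gamma$-sufficient for $\theta$ at $t$* if $I_t(n;\theta,\lambda)\ge\gamma\log t$ for all $\lambda\in\Lambda(\theta)$. Define

$$
V_\gamma(\theta;H,T)=\min\Big\{\sum_k\Delta_k(\theta)n_k:\ n\text{ is }\gamma\text{-sufficient for }\theta\text{ at every }t\le T\Big\},
$$

and $V(H,T)=\sup_\theta V_1(\theta;H,T)$.

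Two instances with different best actions differ on some action. By compactness, $\sum_{k\in\mathcal K}\mathrm{KL}_k(\theta,\lambda)\ge\kappa>0$ for all such pairs. Adding $v/\kappa$ to every coordinate of $n$ therefore raises $I_t$ by at least $v$, at cost at most $Av$, where $A=K\bar\Delta/\kappa$. We call this *padding by $v$*. In particular, for $\gamma\ge1$,

$$
V_1\le A\log T,\qquad V_\gamma\le V_1+A(\gamma-1)\log T. \tag{2}
$$

**Theorem 3 (Lower bound for every arrival process).** *Let $\Theta$ be regular, let $\theta\in\Theta$, and let $\pi$ be any policy.*

1. *For every fixed $H$, even if $\pi$ is informed,*
$$\mathcal R^\pi_\theta(H,T)\ge V_1(\theta;H,T)-A\log\big(1+8\mathcal R^\pi_\Theta(H,T)/\Delta\big).$$
2. *For every $\varepsilon>0$ there is $C=C(\Theta,\theta,\varepsilon)$ such that, under any endogenous process, the regrets over $T$ rounds satisfy*
$$\mathcal R^\pi_\theta\ge\mathbb E^\pi_\theta V_1(\theta;H,T)-A\log(1+\mathcal R^\pi_\Theta)-\varepsilon\log T-C.$$

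For policies with worst-case regret $T^{o(1)}$, both bounds hold with an error of $o(\log T)$.

## 5 Adapting to the Arrival Process in the Long Run

### 5.1 Proportional Exploration

Let $E_c$ be the convex hull of $\{\theta_c:\theta\in\Theta\}$, and define

$$
d_c(s,\lambda)=\max_{\zeta\in E_c}\{\langle\zeta-\lambda_c,s\rangle-\psi_c(\zeta)+\psi_c(\lambda_c)\}.
$$

This function is continuous and nonnegative. At the mean vector $s=m_c(\theta)$ of channel $c$, it equals $\mathrm{KL}_c(\theta,\lambda)$.

Put $L_t=1+\log t$ and $f(t)=L_t+\sqrt{L_t}$. Let $w_{c,t}$ be the number of observations available from channel $c$ at round $t$, capped at $\lceil L_t^2\rceil$. Let $\bar X_{c,t}$ be the average of the first $w_{c,t}$ of them. An instance $\lambda$ is *plausible* if

$$
D_t(\lambda):=\sum_cw_{c,t}\,d_c(\bar X_{c,t},\lambda)<f(t).
$$

A round is *clear* if some action is best for all plausible instances, and *ambiguous* otherwise.

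> **Proportional exploration.** Set $\xi=1/(3+\log K)$ and targets $x_k=1$ for all $k$. At round $t$:
>
> 1. If $n_{k,t}<x_k$ for some $k$, select such an action.
> 2. Otherwise, if the round is clear, select an action that is best for all plausible instances.
> 3. Otherwise, update the targets as follows and return to step 1.
>    - Estimate mean rewards by the first coordinates of the $\bar X_{k,t}$. Let $\hat a$ be the estimated best action, and let $g_k$ be the estimated gap of $k$, clipped to $[\Delta,\bar\Delta]$.
>    - Choose a plausible $\lambda$ with $a(\lambda)\ne\hat a$.
>    - Let $p$ be the distribution on $\mathcal K\setminus\{\hat a\}$ with $p_k\propto x_k\,d_k(\bar X_{k,t},\lambda)/g_k$, or the uniform one if all these weights vanish. Let $G=\sum_kg_kp_k$.
>    - Set $x_k\leftarrow x_k+p_k+\xi G/(Kg_k)$ for every $k\in\mathcal K$.

Define

$$
\rho_K=(1+\xi)^4\big(\xi^{-1}+2\log\xi^{-1}+2\big)=\log K+2\log\log K+O(1).
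$$

**Theorem 4 (Near optimality of proportional exploration).** *Let $\Theta$ be regular. For every $\theta\in\Theta$ and $\gamma>1$ there is a constant $C$ such that, for every $T$ and every fixed or endogenous arrival process,*

$$
\mathcal R^\pi_\theta\le\rho_K\,\mathbb E^\pi_\theta V_\gamma(\theta;H,T)+C.
$$

*Moreover, $\mathcal R^\pi_\Theta(H,T)\le\rho_K\mathcal R^*(H,T)+o(\log T)$ uniformly over fixed $H$. Hence $\mathsf P(\Theta)\le\rho_K$.*

The factor does not depend on the number of sources, the structure of rewards, or the class of mappings. The regret is bounded whenever $V_\gamma$ is bounded for some $\gamma>1$.

**Key Ideas in the Proof.** Once estimates are accurate, each ambiguous round yields a linear constraint that the targets violate and that the best allocation in hindsight, $n^*$, satisfies. An update of cost $G$ then raises $\sum_k\Delta_kn^*_k\log x_k$ by about $G$. After the policy has spent $V_\gamma$, this potential has room to grow by only about $V_\gamma\log K$. The argument holds on each sample path, which is why arrivals may be endogenous.

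### 5.2 The Exact Price with Known Mappings

A *plan* specifies, for each $\theta$ and $H$, allocations $n^\theta(H,t)$ that are nondecreasing in $t$ and 1-sufficient for $\theta$ at $t$. It is *online* if $n^\theta(H,t)$ depends only on the first $t$ columns of $H$. Its cost is

$$
S(H,T)=\sup_\theta\sum_k\Delta_k(\theta)\,n_k^\theta(H,T).
$$

Choosing an online plan is a deterministic covering game, with no noise and no estimation.

**Theorem 5 (Minimax complexity and exact price).** *Let $\Theta$ be regular, with known mappings.*

1. *$\mathcal R^*(H,T)=V(H,T)+o(\log T)$, uniformly over $H$.*
2. *$\mathsf P(\Theta)$ is the infimum of all $\rho\ge1$ such that, for every $\varepsilon>0$, some online plan and constant $C$ satisfy $S(H,T)\le\rho V(H,T)+\varepsilon\log T+C$ for all $H,T$.*

**Example 2 (Independent arms).** Let rewards be $\mathcal N(\mu_k,1)$, with $\mu\in[0,1]^K$ and all suboptimal gaps at least $\Delta$. Let source $k$ deliver $\mathcal N(\mu_k,\hat\sigma^2)$ observations. If $\max_k\mu_k>1-\Delta$, then $\Lambda(\theta)$ is empty. Otherwise the binding alternatives raise one mean to $\max_k\mu_k+\Delta$, and

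$$
V_1(\theta;H,T)=\sum_{k\ne a(\theta)}\Delta_k\max_{t\le T}\Big(\frac{2\log t}{(\Delta_k+\Delta)^2}-\frac{N_{k,t}}{\hat\sigma^2}\Big)_+ .
$$

The minimizers form an online plan, so $\mathsf P(\Theta)=1$. For this class, the rate optimality found by Gur and Momeni can be sharpened to optimality of the leading term.

In general, however, the factor in Theorem 4 is necessary.

**Theorem 6 (Lower bound on the long-run price).** *For every $K\ge2$ there is a finite regular class with $K$ actions, Gaussian observations, and known mappings, for which $\mathsf P(\Theta)\ge\sum_{i=1}^{K-1}1/i$.*

## 6 Concluding Remarks

**Summary and Implications.** Advance knowledge of information arrivals has no first-order value in Example 2. It becomes valuable when different experiments can substitute for one another. Its worst-case value is a factor $\log_2T+O(1)$ at horizon $T$, and $(1+o(1))\log K$ in the long run.

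### 6.1 Avenues for Future Research

**Intermediate Horizons.** The additive constants in Theorems 4 and 5 come from compactness and are not explicit. By Theorem 2, no function of $K$ alone bounds the price at all horizons. We do not know whether a bound polylogarithmic in $K$ and $|\Theta|$ holds for finite classes.

**Steering the Arrivals.** For endogenous processes, Theorems 3 and 4 evaluate $V$ along the arrivals that each policy induces. They compare policies directly when arrivals react only to auxiliary data, as when the data come from another adaptive experiment. They do not address how a policy should act to attract data.

## A Proofs of Main Results

### A.1 Notations

Constants $C,C_0,C_1,\dots$ may depend on the class and on parameters fixed in the statement at hand, but never on $H$, $t$, or $T$.

For a regular class, let $\mathrm{Alt}(\theta)=\{\lambda\in\Theta:a(\lambda)\ne a(\theta)\}$, which is compact. Let $\bar X_c^{(w)}$ be the average of the first $w$ observations of channel $c$. When the true instance is $\theta$, define

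$$
W=\#\Big\{t\ge1:\ \sum_c\max_{1\le w\le\lceil L_t^2\rceil}w\,d_c(\bar X^{(w)}_c,\theta)\ge f(t)\Big\},
$$

$$
Z=1+\log(1+W)+\max_c\sup_{w\ge1}w\,\|\bar X_c^{(w)}-m_c(\theta)\|^4 .
$$

These variables depend only on the underlying sequences, not on the policy or the arrivals. The true instance is implausible in at most $W$ rounds. Hence following the plausible instances in clear rounds causes at most $W\le e^Z$ suboptimal pulls.

### A.2 Proof of Theorem 1

Let $t\le T$. A policy that holds $N_t$ offline observations can imitate the first $t$ rounds of any informed policy, by releasing the observations to it according to $H$. Gaps are nonnegative, so $\mathcal R^{\rm off}(N_t,t)\le\mathcal R^*(H,T)$.

In phase $i$ of the restart policy, the auxiliary data and the fresh pulls have exactly the law of the offline problem $(N_{2^i},2^i)$. Summing the guarantees of the phases that start by time $T$ gives the upper bound. There are $\lceil\log_2(T+1)\rceil$ such phases. ∎

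### A.3 Proof of Theorem 2

**Step 1 (The class for part 1).** Let $\alpha=1-1/(2\log2)\in(0,1)$. By concavity and tangency at $x=2$,

$$
\log_2x\le\alpha+(1-\alpha)(x-1)\qquad(x>0). \tag{3}
$$

Fix a large integer $b$ and a small $r>0$. For words $u,v\in[b]^T$, let $\tau(u,v)$ be the first position at which they differ, with $\tau(v,v)=\infty$.

An instance is a pair $\theta=(v,\sigma)$, where $v\in[b]^T$ and $\sigma:[b]^T\to[b]$. An action is a pair $(u,i)\in[b]^T\times[b]$, with loss

$$
\ell_\theta(u,i)=\alpha\,\mathbf 1\{i\ne\sigma(u)\}+\frac{1-\alpha}{\tau(u,v)}\in[0,1].
$$

Selecting $(u,i)$ reveals $\sigma(u)$ and a Bernoulli reward of mean $1/2-r\ell_\theta(u,i)$. The action $(v,\sigma(v))$ has zero loss, so gaps equal $r\ell_\theta$.

There is one source for each nonempty word of length at most $T$. It reports a blank if that word is a prefix of $v$, and reports $\theta$ otherwise. For $h\in[b]^T$, the matrix $H^h$ delivers one observation from source $h_1\cdots h_t$ just before round $t+1$, for each $t\le T$.

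**Step 2 (An informed policy).** Select $(h,1)$ once, then $(h,\sigma(h))$ until $\theta$ is reported, and then the best action. If $\tau=\tau(h,v)$ is finite, $\theta$ is reported before round $\tau+1$, so the total loss is at most $\alpha+\tau(1-\alpha)/\tau=1$. If $h=v$, it is at most $\alpha$. Thus $\mathcal R^*(H^h,T)\le r$.

**Step 3 (Non-anticipating policies).** Draw $v$ and $\sigma$ uniformly and independently, and use the matrix $H^v$. All reports are then blank.

First replace the rewards by fair coins. Given the history at round $t$, the letter $v_t$ is uniform, and so is $\sigma(u)$ for each unused word $u$. With probability at least $1-2T/b$, therefore, both of the following hold in every round $t$:

- the selected word differs from $v$ at position $t$;
- if the selected word $u$ is new, then $i\ne\sigma(u)$.

The true rewards can be coupled to the fair coins except with probability $Tr$.

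On this event, let $1=t_1<\dots<t_q$ be the rounds in which a new word is selected, and put $t_{q+1}=T+1$. Every word used during $[t_j,t_{j+1})$ has $\tau(u,v)\le t_j$. By (3), the total loss is at least

$$
\sum_{j=1}^q\Big[\alpha+(1-\alpha)\frac{t_{j+1}-t_j}{t_j}\Big]\ge\sum_{j=1}^q\log_2\frac{t_{j+1}}{t_j}=\log_2(T+1).
$$

Some instance $(v,\sigma)$ therefore has regret at least $r(1-2T/b-Tr)\log_2(T+1)$ under $H^v$. Taking $b$ large and $r$ small proves part 1.

**Step 4 (The class for part 2).** Let $s=8^L$ and $T=s(2^L-1)<16^L$. Divide time into stages $j=1,\dots,L$ of lengths $s2^{j-1}$. The instances are the leaves of a complete binary tree of height $L$. Action 1 is best at left children and action 2 at right children. Rewards are Bernoulli with means $1/2$ and $1/2-\beta$, where $\beta=c\,4^{-L}$ for a small absolute constant $c$.

Before round 1, one source delivers a *hint*. With probability $2^{-j}$, for $j=1,\dots,L$, the hint is the ancestor of $\theta$ at height $j$. With the remaining probability it is $\theta$ itself. Each leaf also has a source that reports whether $\theta$ is that leaf.

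Arrival matrices are indexed by knockout tournaments on the tree. At the start of stage $j+1$, the source of each leaf eliminated at height $j$ delivers one observation.

An informed policy plays the best action of the winner at the hinted node, until $\theta$ is identified. The champion suffers no regret. A leaf eliminated at height $j$ suffers regret only in the first $j$ stages, and only if the hint has height at least $j$. Hence

$$
\mathcal R^*\le\beta\cdot s2^j\cdot2^{1-j}=2\beta s=:r,
$$

which is of order $T^{1/4}$.

**Step 5 (Non-anticipating policies).** At each node, let a fair coin choose which child's winner advances, and let $\theta$ be the champion. During stage $j$, the arrivals reveal only the matches below height $j$. Suppose the hint has height $j$. The two finalists at the hinted node have different best actions with probability at least $1/2$, and each is equally likely to be $\theta$.

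With fair-coin rewards, the conditional error probability in each round of the stage is thus at least $1/4$. By Pinsker's inequality, the true rewards change it by $O(\beta\sqrt T)$, which is at most $1/20$ for small $c$. The average regret is at least

$$
\sum_{j=1}^L\beta\,s2^{j-1}\cdot2^{-j}\cdot\frac15=\frac{rL}{20}\ge\frac{r\log_2T}{80}.\qquad∎
$$

### A.4 Proof of Theorem 3

Part 1 follows from Lemma 1: the expected counts at time $T$, padded by $\log(1+8\mathcal R^\pi_\Theta/\Delta)$, are 1-sufficient at every $t\le T$. We prove part 2.

**Step 1 (Likelihood ratios are large).** Fix $\eta\in(0,1)$. Take the finite set $F$ of Lemma 4 for $\theta$, and put $F'=F\cap\Lambda(\theta)$. Let $v=\log\big((1+\mathcal R^\pi_\Theta)L_T^2\big)$.

Let $\ell_t(\lambda)$ be the log-likelihood ratio of $\theta$ to $\lambda$ for the history through round $t$. The policy and the release rule do not depend on the instance, so $\ell_t(\lambda)$ is the sum of the log-likelihood ratios of the observations read.

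Consider the following bad events:

- there are more than $e^v/2$ suboptimal pulls in total;
- for some $\lambda\in F'$ and some power of two $t\le T$, action $a(\theta)$ is pulled at least $t/2$ times through round $t$, and $\ell_t(\lambda)\le\log t-v$.

By Markov's inequality, the first has $\mathbb P_\theta$-probability at most $2/(\Delta L_T^2)$. For fixed $\lambda$ and $t$, a change of measure and Markov's inequality under $\lambda$ bound the second by

$$
te^{-v}\cdot\frac{2\mathcal R^\pi_\Theta}{\Delta t}\le\frac{2}{\Delta L_T^2}.
$$

The union of the bad events has probability at most $C/L_T$. Outside it, $\ell_t(\lambda)>\log t-v$ for all $\lambda\in F'$ and all powers of two $t\in[e^v,T]$.

**Step 2 (From likelihood ratios to counts).** For each channel $c$ and each $\lambda\in F'$, consider the random walk whose steps are the successive log-likelihood ratios minus $(1+\eta)\mathrm{KL}_c(\theta,\lambda)$. It either vanishes identically or has negative drift and exponential moments near zero. Its supremum therefore has finite mean. Let $Z'$ be the sum of these suprema.

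If $n$ denotes the realized counts through round $T$, then $\ell_t(\lambda)\le(1+\eta)I_t(n;\theta,\lambda)+Z'$ for all $\lambda\in F'$ and $t\le T$.

By Lemma 4, each $\lambda\in\Lambda(\theta)$ has a $\lambda'\in F$ with $\mathrm{KL}_c(\theta,\lambda)\ge(1-\eta)\mathrm{KL}_c(\theta,\lambda')$ for all $c$. Taking $c=a(\theta)$ shows that $\lambda'\in F'$. Round $t$ down to a power of two. Outside the bad events we obtain, for all $t\le T$ and $\lambda\in\Lambda(\theta)$,

$$
I_t(n;\theta,\lambda)\ge\frac{1-\eta}{1+\eta}(\log t-1-v-Z')\ge\log t-(2\eta\log T+1+v+Z').
$$

If the rounded time is below $e^v$, the middle expression is negative and the bound is trivial.

Padding now gives

$$
V_1(\theta;H,T)\le\sum_k\Delta_k(\theta)n_k+A(2\eta\log T+1+v+Z').
$$

On the bad events, use $V_1\le A\log T$. Taking expectations and choosing $2A\eta<\varepsilon$ completes the proof. ∎

### A.5 Proof of Theorem 4

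Fix $\theta^\circ\in\Theta$ and $\gamma>1$. Write $a=a(\theta^\circ)$ and $\Delta_k^\circ=\Delta_k(\theta^\circ)$. We show that

$$
\mathcal R^\pi_\theta\le\rho_K\,\mathbb E^\pi_\theta V_\gamma(\theta^\circ;H,T)+C \tag{4}
$$

for all $\theta$ in a neighborhood $U$ of $\theta^\circ$, chosen inside the one from Lemma 5. Fix a sample path through round $T$, and let $n^*$ attain $V_\gamma(\theta^\circ;H,T)$ for the realized $H$.

**Step 1 (Late updates are accurate).** Each update raises every target by at least $c_1=\xi\Delta/(K\bar\Delta)$ and at most $c_2=1+\bar\Delta/\Delta$. Suppose the $i$th update occurs in round $t$. Just before it,

$$
c_1i\le x_k\le c_2i\quad\text{and}\quad n_{k,t}\ge x_k\qquad\text{for all }k.
$$

Lemma 3 then gives $i\le CL_t$.

Call the update *late* if $i\ge C_1Z$. For a sufficiently large $C_1$, every late update has the following properties.

- We have $\log t\ge C_0Z$ and $\min_kn_{k,t}\ge C_0Z$, where $C_0\ge2$ is the constant of Lemma 5.
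- The number of earlier suboptimal pulls is at most $K(c_2i+1)+W\le CL_t+\sqrt t$. Hence $n_{a,t}\ge t/2$.
- We have $1/\xi\le x_k\le CL_t\le L_t^2$. Hence $x_k\le w_{k,t}$.
- Each estimated mean reward has error at most $(Z/w_{k,t})^{1/4}\le(c_1C_1)^{-1/4}$. If $U$ is small enough, then $\hat a=a$, and for $k\ne a$ the estimate $g_k$ is within a factor $1+\xi$ of both $\Delta_k(\theta)$ and $\Delta^\circ_k$.

Write $d_k=d_k(\bar X_{k,t},\lambda)$ for the plausible $\lambda$ used in the update. Comparing $D_t(\lambda)<f(t)$ with Lemma 5 applied to $n^*$ gives

$$
\sum_{k\ne a}x_kd_k<\sum_{k\ne a}n^*_kd_k. \tag{5}
$$

In particular, the weights defining $p$ do not all vanish.

**Step 2 (The potential).** Let $\Phi=\sum_{k\ne a}\Delta_k^\circ n_k^*\log x_k$. In a late update, put $Q=\sum_{k\ne a}x_kd_k/g_k$. Then $p_k/x_k=d_k/(g_kQ)\le\xi$ and $G=\sum_{k\ne a}x_kd_k/Q$. Using $\log(1+z)\ge z/(1+z)$ and (5), the update increases $\Phi$ by at least

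$$
\frac1{1+\xi}\sum_{k\ne a}\frac{\Delta_k^\circ n_k^*d_k}{g_kQ}\ge\frac{G}{(1+\xi)^2}. \tag{6}
$$

**Step 3 (Total cost of late updates).** Let $Y$ be the sum of $G$ over late updates. Put $B=\max\{V_\gamma(\theta^\circ;H,T),\bar\Delta\}$ and $y=Y/B$. We claim that

$$
y\le(1+\xi)^2(\xi^{-1}+2\log\xi^{-1}+2). \tag{7}
$$

Assume $y>2$, and mark the first moment at which the running sum of $G$ over late updates reaches $B$. Since $G\le\bar\Delta$, the sum is then at most $2B$.

At the marked moment, the last term of the update rule ensures $\Delta^\circ_kx_k\ge\xi B/((1+\xi)K)$ for each $k\ne a$. Afterwards, $\Delta_k^\circ x_k$ increases by at most $(1+\xi)^2Y$. Each such target therefore grows by a factor of at most

$$
1+(1+\xi)^3Ky/\xi\le3Ky/\xi,
$$

where we used $\xi<0.271$. So $\Phi$ grows by at most $B\log(3Ky/\xi)$ after the marked moment, and (6) yields

$$
y\le2+(1+\xi)^2\log(3Ky/\xi).
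$$

Using $(1+\xi)^2\le1.62$, $\log(3K)\le\xi^{-1}-1.9$, and $\log z\le z/e$, we first obtain $y\le6/\xi$. Substituting this back, and using $\log18<3$, proves (7).

**Step 4 (Conclusion).** Step 1 of the policy pulls action $k$ at most $x_k+1$ times, where $x_k$ is its final target. Updates that are not late contribute at most $CZ$ to $\sum_k\Delta_k(\theta)x_k$. Late updates contribute at most $(1+\xi)^2Y\le\rho_KB$. Clear rounds cost at most $\bar\Delta W$. Taking expectations and using Lemma 2 proves (4). The case $\theta=\theta^\circ$ is the first claim.

Cover $\Theta$ by finitely many of the neighborhoods $U$. By (2), for fixed $H$,

$$
\mathcal R^\pi_\Theta(H,T)\le\rho_KV(H,T)+\rho_KA(\gamma-1)\log T+C.
$$

In particular $\mathcal R^*\le CL_T$. Theorem 3(1), applied to nearly minimax policies, then gives

$$
V(H,T)\le\mathcal R^*(H,T)+A\log(CL_T). \tag{8}
$$

The policy does not depend on $\gamma$, and $\gamma>1$ is arbitrary. This proves the second claim. ∎

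### A.6 Proof of Theorem 5

**Step 1 (Implementing a plan).** Suppose a plan satisfies $S(H,T)\le C_SL_T$. We show that, for every $\varepsilon>0$, some policy satisfies

$$
\mathcal R^\pi_\Theta(H,T)\le S(H,T)+\varepsilon\log T+C, \tag{9}
$$

where $C$ depends only on $\Theta$, $\varepsilon$, and $C_S$. The policy is non-anticipating if the plan is online.

Fix $\eta\in(0,1)$. Cover $\Theta$ by finitely many open neighborhoods $U_i$ of instances $\theta^i$, given by Lemma 5 with $\gamma=1+\eta$. Choose them small enough that $\Delta_k(\theta)\le(1+\eta)\Delta_k(\theta^i)$ on $U_i$. Let $C_0$ be the largest of the associated constants.

Because the mappings are known, $\theta\mapsto(m_k(\theta))_{k\in\mathcal K}$ is a homeomorphism onto its image. By the Lebesgue number lemma, there is $\omega>0$ with the following property: for any vectors $(s_k)$, all instances with $\max_k\|m_k(\theta)-s_k\|\le\omega$ lie in a single $U_i$.

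By Lemma 2, choose $z$ with $\sup_\theta\mathbb P_\theta(Z>z)\le\eta$. Let $q=\lceil z\max\{\omega^{-4},C_0\}\rceil$.

The policy first pulls each action $q$ times and chooses the index $i$ associated with the sample averages. On $\{Z\le z\}$, the true instance lies in $U_i$. Let $\tilde n(t)$ be $n^{\theta^i}(H,t)$ padded by $\eta\log t$. In each later round the policy acts as follows.

- If the round is clear, it follows the plausible instances.
- Otherwise, if $n_{k,t}<\tilde n_k(t)$ for some $k\ne a(\theta^i)$, it makes a *planned pull* of such an action.
- Otherwise, it makes a *fallback pull* of a least-pulled action.

**Step 2 (Regret of the implementation).** On every path, planned and fallback pulls together number at most $C_2L_T$, with $C_2$ independent of $\eta$. This follows from $S\le C_SL_T$, the minimum gap $\Delta$, and Lemma 3. Their contribution to the expected regret on $\{Z>z\}$ is at most $\eta\bar\Delta C_2L_T$.

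On $\{Z\le z\}$, planned pulls cost at most $(1+\eta)(S+A\eta\log T)+K\bar\Delta$. There are at most $Kq+C_2L_T+e^z$ suboptimal pulls in total. The conditions of Lemma 5 therefore hold for all $t$ between $C_3L_T$ and $T$, for a suitable $C_3$.

In a fallback round the actual counts are $(1+\eta)$-sufficient for $\theta^i$. If $t\ge C_3L_T$, Lemma 5 would make the round clear, which is a contradiction. All fallback pulls thus occur before round $C_3L_T$, and by Lemma 3 they number at most $C(1+\log L_T)$.

The initial pulls and the clear rounds cost at most $\bar\Delta(Kq+\mathbb EW)$. Choosing $\eta$ small proves (9).

**Step 3 (Part 1).** An informed policy can implement the plan that equals a minimizer of $V_1(\theta;H,T)$ at every $t\le T$. Its cost is $V(H,T)\le A\log T$. Now (8) and (9) give part 1.

**Step 4 (Part 2).** Suppose an online plan satisfies the inequality in part 2. By (8) and (9), some non-anticipating policy satisfies (1) with $3\varepsilon$ in place of $\varepsilon$.

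Conversely, suppose a non-anticipating policy satisfies (1). Then $8\mathcal R^\pi_\Theta(H,t)/\Delta\le CL_t$ for all $H,t$, with some $C\ge1$. Let $n^\theta(H,t)$ be its expected counts through round $t$ under $\theta$, padded by $\log(CL_t)$. By Lemma 1, this is an online plan. Its cost is at most $\mathcal R^\pi_\Theta(H,T)+A\log(CL_T)$. By part 1, it satisfies the inequality in part 2 with $2\varepsilon$ in place of $\varepsilon$. ∎

### A.7 Proof of Theorem 6

**Step 1 (The class).** Label the actions $0,1,\dots,K-1$. All observations are Gaussian with unit variance. For each nonempty $S\subseteq\{1,\dots,K-1\}$ there is a source $S$ and an instance $\lambda^S$. There is one more instance, $\theta^0$.

Under $\theta^0$, action 0 has mean 1 and all other channels have mean 0. The instance $\lambda^S$ differs from $\theta^0$ in three ways:

- action $\min S$ has mean $2$;
- the other actions in $S$ have mean $-2$;
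- source $S$ has mean $\sqrt2$.

The class is regular and its mappings are known. Each $\Lambda(\lambda^S)$ is empty, since an action with mean 2 is always best. Every $\lambda^S$ lies in $\Lambda(\theta^0)$, and

$$
I_t(n;\theta^0,\lambda^S)=2\sum_{k\in S}n_k+N_{S,t}.
$$

**Step 2 (The arrivals).** Fix a non-anticipating policy satisfying (1), and a large integer $u$. Let $t_0=0$, $t_i=\lfloor e^{iu}\rfloor$ for $1\le i\le K-1$, and $T=t_{K-1}$.

Start with $S_1=\{1,\dots,K-1\}$. For $t_{i-1}<t\le t_i$, set $N_{S_i,t}=(i-1)u$ and $N_{S,t}=iu$ for all other $S$. Let $k_i\in S_i$ have the largest expected number of pulls through round $t_i$ under $\theta^0$, and put $S_{i+1}=S_i\setminus\{k_i\}$.

The construction is well defined because the policy is non-anticipating. The cumulative arrivals are nondecreasing, so they define a matrix $H$.

**Step 3 (Comparison).** The action $k_{K-1}$ belongs to every $S_i$. Allocating $u/2$ pulls to it is therefore 1-sufficient at all $t\le T$. By Theorem 5, $\mathcal R^*(H,T)\le u/2+o(u)$.

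The policy has worst-case regret $O(u)$. Lemma 1, applied to $\lambda^{S_i}$ at time $t_i$, shows that the actions in $S_i$ have received at least $u/2-O(\log u)$ expected pulls. Action $k_i$ has at least a $1/(K-i)$ share of them. The $k_i$ are distinct and each has gap 1, so

$$
\mathcal R^\pi_{\theta^0}(H,T)\ge\Big(\frac u2-o(u)\Big)\sum_{i=1}^{K-1}\frac1i .
$$

Since $\log T\le Ku$, letting $u\to\infty$ in (1) gives $\sum_{i<K}1/i\le\rho+2K\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

## B Auxiliary Lemmas

Throughout this appendix, $\Theta$ is regular.

**Lemma 1.** *Fix $H$, $T$, and a policy, informed or not. Let $\bar n(t)$ be its expected counts through round $t$ under $\theta$. For all $t\le T$ and $\lambda\in\Lambda(\theta)$,*

$$
I_t(\bar n(t);\theta,\lambda)\ge\log t-\log\big(8\mathcal R^\pi_\Theta(H,T)/\Delta\big).
$$

**Proof.** By the chain rule, the left side is the divergence between the laws of the history through round $t$. Let $E$ be the event that $a(\theta)$ is pulled more than $t/2$ times in these rounds. Markov's inequality bounds both $\mathbb P_\theta(E^c)$ and $\mathbb P_\lambda(E)$ by $2\mathcal R^\pi_\Theta/(\Delta t)$. Apply the Bretagnolle–Huber inequality $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov 2009, Lemma 2.6). ∎

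**Lemma 2.** *$\sup_\theta\mathbb E_\theta W<\infty$ and $\sup_\theta\mathbb E_\theta Z<\infty$.*

**Proof.** We use the method of mixtures. Choose $r>0$ so that the closed $r$-neighborhood $E_c'$ of $E_c$ lies in the interior of the natural parameter space. For $\zeta\in E_c'$, the likelihood ratio

$$
M(\zeta)=\exp\big(w[\langle\zeta-\theta_c,\bar X_c^{(w)}\rangle-\psi_c(\zeta)+\psi_c(\theta_c)]\big)
$$

has mean one. Let $\hat\zeta$ maximize it over $E_c$.

Apply Jensen's inequality on the ball of radius $r/\sqrt w$ around $\hat\zeta$. Linear terms average to zero, and the Hessian of $\psi_c$ is bounded on $E_c'$. Hence $M(\hat\zeta)\le Cw^{p_c/2}\int_{E'_c}M(\zeta)\,d\zeta$, and so

$$
\mathbb E_\theta\exp\big(w\,d_c(\bar X_c^{(w)},\theta)\big)\le Cw^{p_c/2}.
$$

Sum over $w\le\lceil L_t^2\rceil$ and use independence across channels. By Markov's inequality, round $t$ is counted in $W$ with probability at most $CL_t^Ce^{-\sqrt{L_t}}/t$. This is summable in $t$.

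Finally, the eighth moments of the observations are bounded uniformly in $\theta$, so $\mathbb E_\theta\|\bar X^{(w)}_c-m_c(\theta)\|^8\le Cw^{-4}$. The supremum in the definition of $Z$ thus has second moment at most $C\sum_ww^{-2}$. ∎

**Lemma 3.** *If round $t$ is ambiguous, then $\min_kn_{k,t}\le CL_t$.*

**Proof.** There are plausible $\lambda,\lambda'$ with different best actions. Taking $\zeta=(\lambda_k+\lambda'_k)/2$ in the definition of $d_k$ gives, for every $s$,

$$
d_k(s,\lambda)+d_k(s,\lambda')\ge\psi_k(\lambda_k)+\psi_k(\lambda_k')-2\psi_k\Big(\frac{\lambda_k+\lambda_k'}2\Big)\ge0.
$$

By strict convexity and compactness, the middle expressions sum over $k$ to at least some $\kappa'>0$. Thus $\kappa'\min_kw_{k,t}<2f(t)\le4L_t$.

If $L_t>4/\kappa'$, this minimum is below the cap and equals $\min_kn_{k,t}$. Otherwise $t$ is bounded, and $n_{k,t}\le t$. ∎

**Lemma 4.** *Fix $\theta^\circ\in\Theta$ and $\eta\in(0,1)$. There are a finite set $F\subseteq\mathrm{Alt}(\theta^\circ)$ and $\delta>0$ with the following property. For each $\lambda\in\mathrm{Alt}(\theta^\circ)$, some $\lambda'\in F$ satisfies*

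$$
d_c(s,\lambda)\ge(1-\eta)\,\mathrm{KL}_c(\theta^\circ,\lambda')\qquad\text{for all }c\text{ and all }\|s-m_c(\theta^\circ)\|\le\delta .
$$

**Proof.** Fix $\lambda'\in\mathrm{Alt}(\theta^\circ)$. On channels where the right side is zero, the inequality always holds. On the others, continuity gives it for $\lambda$ near $\lambda'$ and $s$ near $m_c(\theta^\circ)$. Cover $\mathrm{Alt}(\theta^\circ)$ by finitely many such neighborhoods, and take the smallest of the radii for $s$. ∎

**Lemma 5.** *Fix $\theta^\circ\in\Theta$ and $\gamma>1$, and let $a=a(\theta^\circ)$. There are a neighborhood $U$ of $\theta^\circ$ on which $a$ is best, and a constant $C_0\ge2$, with the following property. Suppose the true instance lies in $U$ and*

$$
\log t\ge C_0Z,\qquad\min_kn_{k,t}\ge C_0Z,\qquad n_{a,t}\ge t/2 .
$$

*Then, for every $n$ that is $\gamma$-sufficient for $\theta^\circ$ at $t$ and every $\lambda\in\mathrm{Alt}(\theta^\circ)$,*

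$$
\sum_{k\ne a}\min\{n_k,\lceil L_t^2\rceil\}\,d_k(\bar X_{k,t},\lambda)+\sum_{c\in\mathcal J\cup\{a\}}w_{c,t}\,d_c(\bar X_{c,t},\lambda)\ge f(t).
$$

**Proof.** Choose $\eta\in(0,1)$ with $(1-\eta)\gamma>1$, and take $F$ and $\delta$ from Lemma 4. Choose $U$ so that $a$ is best on $U$ and all channel means are within $\delta/2$ of those at $\theta^\circ$.

Call channel $c$ *accurate* if $w_{c,t}\ge(2/\delta)^4Z$. For such a channel, $\|\bar X_{c,t}-m_c(\theta^\circ)\|\le\delta$. If $C_0\ge(2/\delta)^4$, every action is accurate, and so is every source whose count reaches the cap.

Given $\lambda$, take $\lambda'\in F$ from Lemma 4. Let $g$ be the smallest positive value of $\mathrm{KL}_c(\theta^\circ,\cdot)$ over all channels and all members of $F$.

Suppose first that $\lambda'$ differs from $\theta^\circ$ on a channel whose weight in the display equals $\lceil L_t^2\rceil$. That channel alone contributes at least $(1-\eta)gL_t^2$. This exceeds $f(t)$ when $C_0$ is large, since $\log t\ge C_0$.

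Otherwise, no channel on which they differ has reached the cap. Channel $a$ has reached it for large $C_0$, because $n_{a,t}\ge t/2$. Hence $\lambda'\in\Lambda(\theta^\circ)$. Inaccurate sources contribute at most $CZ$ to $I_t(n;\theta^\circ,\lambda')$, with $C$ independent of $C_0$. The left side of the display is therefore at least

$$
(1-\eta)I_t(n;\theta^\circ,\lambda')-CZ\ge\big((1-\eta)\gamma-C/C_0\big)\log t,
$$

which is at least $f(t)$ when $C_0$ is large. ∎
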